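# An Exact Approximation Threshold for the Postman Problem with Time Dependent Travel Times on Two-Way Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the travel time of each arc varies by a factor of at most $\lambda$, then a postman who ignores the variation loses a factor of at most $\lambda$. We prove that, for every fixed $\lambda>1$, no polynomial algorithm reduces this worst-case loss by a constant unless P = NP. For the Chinese Postman Problem on two-way networks with travel times in $[1,\lambda]$, the approximation threshold is exactly $\lambda$. This holds on every efficiently constructible family of networks whose balls grow like $r^d$ with $d>1$, including square grids. On these families we also locate where the hardness ends. Let $\Delta$ be the diameter, and let traffic be constant on phases of length $\Delta^\gamma$ and on districts of about $\Delta^\gamma$ edges. The best ratio for tour duration is then $\lambda$ for $0<\gamma<1$ and $1+o(1)$ for $1<\gamma<d$. For the Rural Postman Problem on general directed networks, every NP-hard gap $\alpha$ of the static problem becomes a gap $\alpha\lambda-\varepsilon$, with only three time intervals per arc.

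**Keywords:** Time Dependent, Rural Postman Problem, Chinese Postman Problem, Approximation Threshold, Polynomial Growth.

## 1 Introduction

Let $D(V,A)$ be a directed network with a depot $v_0$ and required arcs $A_R\subseteq A$, in which an arc $(i,j)$ entered at time $t$ takes time $D_{ij}(t)$. The Rural Postman Problem with Time Dependent Travel Times (RPPTDT) asks for a quickest tour that leaves $v_0$ at time 0 and traverses all required arcs. We write CPPTDT for the Chinese case $A_R=A$. An instance has *congestion ratio* at most $\lambda$ if $D_{ij}(t)\le\lambda D_{ij}(t')$ for all arcs and all times $t,t'$.

Tan and Sun [1] introduced the RPPTDT as a model for scheduling and attacked it with cutting planes. Later exact methods obtain their bounds from a static instance, both for the salesman [2] and for the postman [3,4]. Static instances also give a general guarantee. If an $\alpha$-approximation is applied to the lengths $\min_tD_{ij}(t)$, the resulting tour has ratio $\alpha\lambda$. Hansknecht, Joormann and Stiller [5] state this for the salesman, and they prove inapproximability when the congestion ratio is unbounded. On complete graphs with position dependent costs 1 and 2, the trivial factor 2 can be beaten [6,7]. This leaves a basic question, which to our knowledge has been open. Can an efficient algorithm use complete knowledge of future traffic to improve on the factor $\lambda$?

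We show that it cannot, unless P = NP. On two-way networks with travel times in $[1,\lambda]$, an arbitrary Euler tour has the best possible ratio for the CPPTDT. The reduction does not choose the network. It works on any sufficiently large network of dimension $d>1$ (Definition 1) and encodes everything in the traffic. The same threshold holds for the salesman on square grids. For the RPPTDT on general networks, static hardness and congestion multiply, so the bound $\alpha\lambda$ is tight whenever $\alpha$ is matched by NP-hard static gaps.

We then identify the source of the hardness on networks of dimension $d>1$: traffic that changes faster than the postman can cross the network. If it stays constant for a large enough multiple of the crossing time, a ratio below $\lambda$ is attainable for the tour duration. If it is also constant on correspondingly large districts, the ratio tends to 1.

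The closest hardness results concern orienteering with time windows. They are due to Garg, Khanna and Kumar [8] and to Zhao and Xiao [9]. The latter map nested time blocks to subtrees, so that errors force repeated locations. Our proof uses the same principle, a recursive composition in the spirit of Halperin and Krauthgamer [10]. Those orienteering results bound a collected prize on a metric designed for the reduction. Here the network is given, every arc must be served, and an exact threshold allows only an $\varepsilon$ fraction of the time to be wasted. We also use a set system of Lund–Yannakakis type [11], a shifting of labels like that of Khot et al. [12], and the sparsity of basic solutions as in [13].

Sect. 2 fixes the model. The lower bounds are in Sect. 3 and the algorithms in Sect. 4. Sect. 5 returns to scheduling, and Sect. 6 concludes. The two long proofs are in the appendices.

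## 2 Problem Formulation

Travel times are positive step functions with rational data, and $\lambda>1$ is a fixed rational number. The postman may wait at vertices. The *duration* of a tour is its return time, and OPT denotes the least duration. The *driving time* excludes waiting, and is the objective of the integer program in [1]. All our hardness results hold for both objectives. The algorithms of Sect. 4 concern duration.

A *two-way network* arises from a connected graph $G=(V,E)$, with $E\ne\emptyset$, by replacing each edge with two opposite arcs. For such networks we use the following notation.

- $n=|V|$, and $m=2|E|\ge n$ is the number of arcs;
- $\Delta$ is the diameter, where distances count edges;
- $B(x,r)$ is the set of vertices within distance $r$ of $x$.

In the CPPTDT on a two-way network, all travel times are assumed to lie in $[1,\lambda]$. The arcs of any connected edge set have an Euler tour. Hence
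$$m\le \mathrm{OPT}\le\lambda m,\tag{1}$$
and every Euler tour of the network has ratio at most $\lambda$.

**Definition 1.** A two-way network is a *$(d,C)$-network*, or has *dimension* $d$, if
$$r^d/C\le|B(x,r)|\le Cr^d\qquad\text{for all }x\in V\text{ and all real }1\le r\le\Delta .$$
A family of $(d,C)$-networks is *constructible* if a member of diameter at least $x$ can be generated in time polynomial in $x$.

In such a network the upper bound holds for all $r\ge1$, degrees are less than $C$, and $\Delta^d\le Cn$. The square grids form a constructible family of $(2,16)$-networks.

**Definition 2.** Let $\tau$ be a positive integer. Traffic is *$\tau$-slow* if all travel times are constant on each *phase* $[(h-1)\tau,h\tau)$. A *$\tau$-districting* is a partition of $E$ into connected edge sets, called *districts*, each with between $\tau$ and $3\tau$ edges. Traffic has *resolution* $\tau$ if it is $\tau$-slow and all arcs in each district of a given $\tau$-districting share one travel time function.

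A $\tau$-districting is easy to find when $|E|\ge\tau$. Root a spanning tree and regard the other edges as pendant edges. While more than $3\tau$ edges remain, take a deepest vertex with at least $\tau$ edges below it. Each branch at this vertex has at most $\tau$ edges, so we can split off branches with between $\tau$ and $2\tau$ edges in total.

The following standard fact shows that travel over long distances is cheap when $d>1$.

**Lemma 1.** In a $(d,C)$-network, for $2\le\rho\le\Delta$, one can compute a set $Z\ni v_0$ of at most $Cn(2/\rho)^d$ *centers* such that every vertex is within distance $\rho$ of a center. One can also compute a tree that contains $Z$ and has at most $3\rho|Z|$ edges.

*Proof.* Take a maximal set $Z\ni v_0$ with pairwise distances greater than $\rho$. The balls of radius $\rho/2$ around its points are disjoint, which bounds $|Z|$. The centers nearest to the two ends of an edge are within distance $2\rho+1\le3\rho$. Since $G$ is connected, $|Z|-1$ paths of length at most $3\rho$ connect $Z$. □

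We call $Z$ a *$\rho$-net*, and the tree its *net tree*.

## 3 Results on the Approximation Threshold

Our main theorem says that the two ends of (1) cannot be told apart. Throughout, $\varphi$ is a 3-CNF formula of length $N\ge2$.

**Theorem 1.** Fix $d>1$, $C$, $\lambda>1$ and $\varepsilon>0$. There are constants $\kappa,H$ and a polynomial algorithm with the following behavior. Its input is $\varphi$, any $(d,C)$-network, and any $\tau$-districting with $N^\kappa\le\tau\le\Delta N^{-\kappa}$. Its output is traffic of resolution $\tau$, with values in $\{1,\lambda\}$ and at most $H$ time intervals per arc, such that in the CPPTDT:

1. if $\varphi$ is satisfiable, some tour has duration at most $(1+\varepsilon)m$;
2. otherwise, every tour has driving time at least $(\lambda-\varepsilon)m$.

The proof is in Appendix A.

**Corollary 1.** On every constructible family of $(d,C)$-networks with $d>1$, the CPPTDT is approximable within $\lambda$ and is NP-hard to approximate within any smaller constant. For each fixed $0<\gamma<1$, the hardness holds at resolution $\lceil\Delta^\gamma\rceil$.

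*Proof.* Generate a member whose diameter is at least a sufficiently large fixed power of $N$. Apply Theorem 1 with $\varepsilon$ small. □

The assumption $d>1$ cannot be dropped. On a path it suffices to visit both ends and return, and earliest arrival computations solve this exactly.

Theorem 1 also limits cutting plane methods. The next statement covers every relaxation that is solvable in polynomial time, whatever valid inequalities it contains.

**Corollary 2.** Let LB be a lower bound on the optimum that is computable in polynomial time, and let $\varepsilon>0$. Unless P = NP, every family as in Corollary 1 has instances with $\mathrm{LB}\le(1+\varepsilon)m$ and optimum at least $(\lambda-\varepsilon)m$.

*Proof.* Otherwise the test $\mathrm{LB}\le(1+\varepsilon)m$ would decide satisfiability on the instances of Theorem 1. □

Theorem 1 rests on a more general statement, also proved in Appendix A. Suppose that $P$ *sites* are placed at vertices, possibly several at one vertex. A *timetable* gives each site some time intervals $[t,t+L)$, called its *sessions*. A walk *attends* a session if, at some moment of it, the walk is at a vertex within distance $L$ of the site. It attends a site if it attends one of that site's sessions.

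**Theorem 2.** Fix $d>1$, $C$, $C_1$, $\lambda>1$ and $\xi>0$. There are integers $\kappa_0,H_0$ with the following property. We are given $\varphi$, a $(d,C)$-network, an integer $L$ with $N^{\kappa_0}\le L\le\Delta N^{-\kappa_0}$, and $P$ sites such that
$$\text{every ball of radius }r\ge L\text{ contains at most }C_1r^d/L\text{ sites}.\tag{2}$$
Then a timetable with at most $H_0$ sessions per site can be computed in polynomial time, such that:

(a) If $\varphi$ is satisfiable, there is a closed walk from $v_0$ that spends time $\lambda$ on each edge and ends by time $PL+\xi n$. For all but $\xi n/L$ sites, it waits at the site throughout one of its sessions. These sessions are pairwise disjoint.

(b) Otherwise, every walk that spends time at least 1 on each edge attends at most $\xi n/L$ sites.

We apply this theorem on the following *standard grid*. Take $d=2$, $C=16$, $C_1=9$ and $g=2N^{\kappa_0}$. Divide the $g^3\times g^3$ grid into $g\times g$ squares, and put a site at the lower left corner of each square. Let $L=g^2$. Then $PL=n$, and (2) holds because $(2r/g+1)^2\le9r^2/L$. A closed walk of length $O(n/g)$ passes through the depot and all sites.

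Say that the static directed Rural Postman Problem *has gap* $\alpha\ge1$ if a polynomial algorithm maps $\varphi$ to an instance with positive lengths and a number $W>0$ as follows. The optimum is at most $W$ when $\varphi$ is satisfiable, and at least $\alpha W$ otherwise. Gap 1 holds trivially.

**Theorem 3.** Suppose that the static problem has gap $\alpha$, and fix $\lambda>1$. Then the RPPTDT with congestion ratio at most $\lambda$ and at most three time intervals per arc is NP-hard to approximate within any constant smaller than $\alpha\lambda$.

*Proof.* Take the standard grid and its timetable. The grid arcs have constant time 1 and are not required. Scale the static instance so that $(1+\xi)W=L$. Attach a copy of it at each site, identifying the depot of the copy with the site.

In each copy, replace every arc $(i,j)$ of length $w$ as follows. Add a new vertex $i'$ and an arc $(i,i')$ of constant time $\xi w$. This arc is required exactly when $(i,j)$ was. Join $i'$ to $j$ by one arc of constant time $\lambda w$, and by one more arc for each session of the site. That arc has time $w$ during its session and $\lambda w$ otherwise. None of the arcs from $i'$ to $j$ is required. Every arc now has at most three time intervals. Parallel arcs can be avoided by halving them.

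If $\varphi$ is satisfiable, a copy can be served within any one of its sessions. Follow the walk in (a), and then serve the missed copies in time at most $\lambda L$ each. The duration is at most $n+\xi n+\lambda\xi n+O(n/g)$.

If $\varphi$ is unsatisfiable, regard time spent in a copy as waiting at its site. By (b), at least $(1-\xi)P$ copies are never used during a session. Within each of them, the tour forms a closed walk that covers the required arcs, and so it drives for at least $\lambda\alpha W$. The total is at least $\alpha\lambda n(1-\xi)/(1+\xi)$. Taking $\xi$ small and $N$ large completes the proof. □

**Theorem 4.** Consider the time dependent salesman problem on square grids of even side, with travel times in $[1,\lambda]$ and repeated visits allowed. It is approximable within $\lambda$ and is NP-hard to approximate within any smaller constant.

*Proof.* A Hamiltonian cycle has ratio at most $\lambda$. For the hardness, take the standard grid. Give the arcs inside each square time 1 during the sessions of its site. All other travel times are $\lambda$.

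Each square has a Hamiltonian cycle with $L$ arcs. In the satisfiable case, (a) therefore gives duration at most $n+\xi n+\lambda\xi n+O(\lambda n/g)$. Otherwise, by (b), at least $(1-\xi)n$ vertices lie in squares whose sites are not attended. Entering each of them takes time $\lambda$. □

## 4 Algorithmic Results

Theorem 1 requires $\tau$ to be smaller than the diameter. We now show that this restriction is essential.

**Theorem 5.** On every two-way network with traffic of resolution $\tau$, a CPPTDT tour of duration at most $(1+20\lambda^2\Delta/\tau)\,\mathrm{OPT}$ can be found in polynomial time.

Let $m_Q$ be the number of arcs of district $Q$, and let $D_Q^h$ be their travel time in phase $h$. For an integer $T$ and $h=1,\dots,\lceil T/\tau\rceil$, let $T_h$ be the length of the part of phase $h$ that lies in $[0,T)$.

**Procedure 4.1**

1. Find the least integer $T\ge m$ for which the following system is feasible, and take a basic feasible solution:
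$$\sum_hx_{hQ}=m_Q\ \ \forall Q,\qquad\sum_QD^h_Qx_{hQ}\le T_h+\lambda\ \ \forall h,\qquad x\ge0.\tag{3}$$
2. Cut an Euler tour of each district $Q$ into consecutive runs. Each positive entry $x_{hQ}$ receives one run of at most $\lceil x_{hQ}\rceil$ arcs.
3. At the start of phase $h$, form a walk from the current vertex through the runs of that phase, joining them by shortest paths. Follow it as long as the next arc can be finished within time $T_h$ of the start of the phase. Then wait.
4. From time $T$ on, traverse the unfinished parts of these walks, joining them by shortest paths, and return to $v_0$.

*Proof of Theorem 5.* In an optimal tour, let $x_{hQ}$ count the arcs of $Q$ whose first traversal starts in phase $h$. This satisfies (3) for $T=\lceil\mathrm{OPT}\rceil$. Since $\mathrm{OPT}\ge m\ge2\tau$, Step 1 finds $T\le(1+1/(2\tau))\mathrm{OPT}$.

There are at most $T/(2\tau)$ districts and at most $3T/(2\tau)$ phases. So the basic solution has $s\le2T/\tau$ positive entries.

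Consider a phase $h$ with $s_h\ge1$ positive entries. At the travel times of that phase, its walk takes at most
$$T_h+\lambda+s_h\lambda(\Delta+1)\le T_h+3\lambda\Delta s_h .$$
If the postman stops early, he has already driven for more than $T_h-\lambda$. The unfinished part thus has at most $4\lambda\Delta s_h$ arcs, and reaching and traversing it takes at most $5\lambda^2\Delta s_h$.

Including the final return, Step 4 takes at most $6\lambda^2\Delta s$. The duration is at most $(1+12\lambda^2\Delta/\tau)T$, which gives the stated bound. □

**Corollary 3.** Consider the CPPTDT on a constructible family of $(d,C)$-networks with $d>1$.

1. At resolution $\lceil\Delta^\gamma\rceil$ with $0<\gamma<1$, the best constant ratio is $\lambda$ unless P = NP. With $1<\gamma<d$, the ratio $1+o(1)$ is attainable.
2. Assume the Exponential Time Hypothesis. For every $\varepsilon>0$ there is $\kappa$ such that no polynomial algorithm has ratio $\lambda-\varepsilon$ at resolution $\lfloor\Delta/(\log_2\Delta)^{2\kappa}\rfloor$. The ratio $1+\varepsilon$ is attainable at every resolution $\tau\ge20\lambda^2\Delta/\varepsilon$.

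*Proof.* Only the hardness in part 2 remains. Generate a member with $\Delta\ge2^{\sqrt N}$. For large $N$, the stated resolution satisfies the hypothesis of Theorem 1, which we apply with a smaller $\varepsilon$. A polynomial algorithm would then decide $\varphi$ in time $2^{O(\sqrt N)}$. This contradicts the hypothesis [14]. □

The traffic need not be constant on districts for the factor $\lambda$ to be beaten. Slow change in time is enough.

**Theorem 6.** For every $d>1$, $C$ and $\lambda>1$, there are constants $K$ and $c>0$ with the following property. The CPPTDT on $(d,C)$-networks with $\tau$-slow traffic and $\tau\ge K\Delta$ has a polynomial $(\lambda-c)$-approximation.

The proof is in Appendix B. Table 1 collects the bounds.

**Table 1.** Best ratio for CPPTDT duration on constructible families of dimension $d>1$

| Traffic | $\tau=\lceil\Delta^\gamma\rceil$, $0<\gamma<1$ (if P ≠ NP) | $\tau\ge K\Delta$ |
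|---|---|---|
| $\tau$-slow | $\lambda$ | at most $\lambda-c$ |
| resolution $\tau$ | $\lambda$ | at most $1+20\lambda^2\Delta/\tau$ |

## 5 Application to Time Dependent Scheduling

In the scheduling model of [1], vertices are machine states, required arcs are jobs, and the other arcs are changeovers. One might expect the problem to be easy when all jobs have the same nominal length and changeovers are negligible. It is as hard as the congestion ratio permits.

**Corollary 4.** For fixed $\lambda>1$ and $\zeta>0$, the makespan in this model is NP-hard to approximate within any constant smaller than $\lambda$. This holds under all of the following restrictions:

- changeover times are constant and are distances in a square grid;
- each job takes time $L$ or $\lambda L$, depending on its starting time, and leaves the state unchanged;
- a given job order has total changeover time at most $\zeta PL$, where $P$ is the number of jobs.

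*Proof.* Put one job at each site of the standard grid. It takes time $L$ if it is started during a session of the site, and $\lambda L$ otherwise. The closed walk through all sites has length $O(n/g)\le\zeta PL$ for large $N$.

In the satisfiable case, Theorem 2(a) gives makespan at most $n+\xi n+\lambda\xi n+O(n/g)$. Otherwise, by Theorem 2(b), at most $\xi P$ jobs are fast, and the makespan is at least $\lambda(1-\xi)n$. □

On these instances the given order has ratio at most $\lambda+\zeta$. Changeovers are cheap in total, but they prevent the machine from switching freely between good opportunities that occur at the same time.

## 6 Conclusions

Unless P = NP, the factor $\lambda$ lost by ignoring traffic is the exact approximation threshold of the CPPTDT on every constructible family of two-way networks of dimension greater than one. On these families the hardness ends when phases reach the order of the crossing time. For the RPPTDT, the factor $\lambda$ multiplies every static gap. These are worst-case statements with very large constants, and they do not conflict with the small gaps observed on random instances in [1].

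Two questions remain. We do not know the exact ratio in the setting of Theorem 6. Also, the number $H$ of intervals in Theorem 1 grows as $\varepsilon$ decreases, so the threshold of the Chinese case with three intervals per arc is open.

## Appendix A: Hard Timetables and Hard Traffic

We group the sites into a hierarchy of cells. Each cell has several distant sides, and it repeatedly offers one set of subcells on each side at the same time. Distance forces the walker to choose one offer. If $\varphi$ is satisfiable, he can cover every subcell exactly once. Otherwise his visits overlap, and a constant fraction of the subcells is missed. Over many levels these losses accumulate until almost every site is missed.

### A.1 The Set System

We use the following consequence of the PCP theorem and parallel repetition [15,16]. For every $\sigma>0$ there are an integer $q$ and a polynomial algorithm that maps $\varphi$ to a bipartite multigraph without isolated vertices. Each edge $f=(x,y)$ carries a map $\pi_f:\mathbb Z_q\to\mathbb Z_q$. A labeling $\beta$ of the vertices *satisfies* $f$ if $\pi_f(\beta(x))=\beta(y)$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies less than a $\sigma$ fraction of them.

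**Lemma 2.** For every integer $M\ge1$ there are $q$ and $\delta>0$ with the following property. From $\varphi$ one can compute in polynomial time a set $U$ and subsets $S_{a,b}$, for $1\le a\le p$ and $b\in\mathbb Z_q$, such that:

(i) $|S_{a,b}|=s_a\ge1$ does not depend on $b$, $\sum_as_a=|U|$, and each element lies in at most $2q$ of the sets;

(ii) if $\varphi$ is satisfiable, then for some $\beta$ the sets $S_{a,\beta(a)}$ partition $U$;

(iii) otherwise, every list of these sets with total size at most $2M|U|$ leaves at least $\delta|U|$ elements uncovered.

*Proof.* Take $\sigma=1/(64M^2)$. Let $1,\dots,p$ be the vertices of the bipartite graph and $F$ its edge set. Put $U=F\times\{0,1\}^{\mathbb Z_q}$. For a left vertex $x$ and a right vertex $y$, let
$$S_{x,b}=\{(f,z):x\in f,\ z(\pi_f(b))=1\},\qquad S_{y,b}=\{(f,z):y\in f,\ z(b)=0\}.$$
Then $s_a=2^{q-1}\deg(a)$, and (i) and (ii) follow directly.

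For (iii), let $\Lambda(a)$ be the set of labels $b$ for which $S_{a,b}$ is listed. The average of $|\Lambda(x)|+|\Lambda(y)|$ over the edges is at most $4M$. So this sum is at most $8M$ on at least half of the edges, which we call *short*.

Label each vertex independently and uniformly from $\Lambda(a)$, or arbitrarily if $\Lambda(a)$ is empty. A short edge with $\pi_f(\Lambda(x))\cap\Lambda(y)\ne\emptyset$ is satisfied with probability at least $1/(16M^2)$. Hence fewer than $|F|/4$ edges are of this kind.

On at least $|F|/4$ short edges, therefore, $\pi_f(\Lambda(x))$ and $\Lambda(y)$ are disjoint. For such an edge, $(f,z)$ is uncovered whenever $z$ is 0 on the first set and 1 on the second. This prescribes at most $8M$ coordinates. So we may take $\delta=2^{-8M-2}$. □

### A.2 The Hierarchy of Cells

Assume the setting of Theorem 2. Applying (2) with $r=\Delta$ gives
$$PL\le C_1\Delta^d\le CC_1n.\tag{4}$$
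We choose constants in the following order.

1. Let $M=\lceil2CC_1/\xi\rceil$, and take $q,\delta$ from Lemma 2.
2. Choose $k\ge1$ with $(1-\delta/2)^k\le1/M$.
3. Choose $\eta$, with $1/\eta$ an integer, so that $2k\eta\le\xi$ and $CC_1\big((1+2\eta)^k-1+2\eta\big)+\eta\le\xi$.
4. Choose an integer $\Gamma_0\ge4$ with $qCC_1(80\lambda/\Gamma_0)^d\le\eta$.

Now put
$$u=|U|,\quad\Gamma=\Gamma_0u,\quad R=2\Gamma/\eta,\quad w=qRu,\quad L_j=\big((1+2\eta)w\big)^jL .$$
The numbers $u,\Gamma,R,w$ and $L_k/L$ are bounded by a fixed power of $N$. We choose $\kappa_0$ last and sufficiently large. Then $L^{d-1}$ exceeds any required fixed power of $N$, and all net radii used below lie between 2 and $L_k\le\Delta$.

A *cell of level* 0 is a site, and its *anchor* is its vertex. A cell $X$ of level $j+1$ consists of $w$ disjoint cells of level $j$. These *children* are written $X_{c,r,e}$, where $c\in\mathbb Z_q$, $1\le r\le R$ and $e\in U$. The children with a common index $c$ form *side* $c$. The anchor of $X$ is the anchor of one child. We require:

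- **(H1)** the anchors of children on one side are within distance $\eta L_j/\lambda$ of each other;
- **(H2)** the anchors of all children are within distance $\Gamma L_j/\lambda$ of each other;
- **(H3)** sites on different sides are more than $4uL_j$ apart.

A cell of level $j$ has $w^j\le L_j/L$ sites. They all lie within distance $L_j$ of its anchor, by induction, since $(\Gamma+1)L_j\le L_{j+1}$.

**Lemma 3.** One can compute in polynomial time disjoint cells of level $k$ that contain all but $\xi n/L$ sites.

*Proof.* We pass from level $j$ to level $j+1$ in two steps. Each step discards at most $\eta n/L$ sites, which suffices because $2k\eta\le\xi$.

*Forming sides.* Take a net of radius $\eta L_j/(2\lambda)$, and assign each cell to a center nearest to its anchor. At each center form groups of $Ru$ cells, and discard the fewer than $Ru$ cells that remain. The groups satisfy (H1). By Lemma 1 and the choice of $\kappa_0$, the number of discarded sites is at most
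$$Cn\Big(\frac{4\lambda}{\eta L_j}\Big)^dRu\,\frac{L_j}{L}\le\frac{\eta n}{L}.$$

*Combining sides.* Represent each group by one of its anchors. All its sites are within distance $2L_j$ of this representative. Take a net of radius $\Gamma L_j/(4\lambda)$, and assign each group to a center nearest to its representative.

At each center, greedily choose groups whose representatives are pairwise more than $8uL_j$ apart. Whenever $q$ groups have been chosen, make them the sides of a new cell, index their members arbitrarily, remove them, and start again. Condition (H3) holds because $8u-4\ge4u$. Condition (H2) holds because $\Gamma/2+2\eta\le\Gamma$.

Eventually the greedy choice stops with fewer than $q$ groups. All groups remaining at that center are then discarded. Their sites lie in fewer than $q$ balls of radius $10uL_j$. By (2), the total number of sites discarded in this step is at most
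$$Cn\Big(\frac{8\lambda}{\Gamma L_j}\Big)^d\,q\,\frac{C_1(10uL_j)^d}{L}=qCC_1\Big(\frac{80\lambda}{\Gamma_0}\Big)^d\frac nL\le\frac{\eta n}L.\qquad\square$$

### A.3 Proof of Theorem 2

**The timetable.** We give sessions to cells of every level. A session of level $j$ has length $L_j$.

Take a net $Z$ of radius $\rho=\eta L/\lambda$. Walk around its net tree from $v_0$, making a detour to the anchor of each cell of level $k$. Allow time $\lambda$ per edge. On each detour, stop at the anchor for time $L_k$, and let this stop be the only session of that cell.

The travel takes at most $6\eta L|Z|+2\eta LP\le\eta n+2\eta LP$, by Lemma 1 and the choice of $\kappa_0$. The stops take at most $(1+2\eta)^kPL$. By (4) and the choice of $\eta$, the walk ends by time $PL+\xi n$.

Next consider a session of a cell $X$ of level $j+1$. We fill it, from its beginning, with one *pass* for each pair $(a,b)$.

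- Pass $(a,b)$ consists of a long gap of length $\Gamma L_j$, followed by $R$ *rounds*.
- Each of these rounds consists of $s_a$ *slots* of length $L_j$. Each slot is preceded by a short gap of length $\eta L_j$.
- For every side $c$, the $i$th slot of round $r$ becomes a session of $X_{c,r,e}$, where $e$ is the $i$th element of $S_{a,b+c}$.

The rounds have total length $(1+\eta)wL_j$. Since $p\le u$, we have $(pq+1)\Gamma\le2qu\Gamma=\eta w$. Thus all passes fit, and room remains for one final long gap. Each round lasts at most $2uL_j$.

By Lemma 2(i), a session of $X$ creates at most $2q$ sessions of each child. So a site has at most $H_0=(2q)^k$ sessions. Discarded sites have none.

**Proof of (a).** Let $\beta$ be as in Lemma 2(ii). Suppose that the walker is at the anchor of a cell when one of its sessions begins. We claim that he can be back at its end, having waited at every site of the cell throughout a session, with these sessions disjoint.

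At level 0 he simply waits. At level $j+1$, he uses side $c=\beta(a)-b$ during pass $(a,b)$. By (H2), the long gap lets him reach this side. By (H1), each short gap lets him reach the child to which the next slot belongs. Inside the slot he applies the induction hypothesis. In the final gap he returns to the anchor.

Every child $X_{c,r,e}$ is handled. Indeed, $e\in S_{a,\beta(a)}$ for some $a$, so this child is visited in round $r$ of pass $(a,\beta(a)-c)$. The claim and Lemma 3 give (a).

**Proof of (b).** Fix a walk. Call a session of level $j+1$ *attended* if one of the sessions it creates is attended. Let $\nu(X)$ be the number of attended sessions of the cell $X$.

Let $X$ have level $j+1$. In any one round, the walk attends sessions on at most one side. Otherwise it would come within distance $L$ of sites on two sides, at moments at most $2uL_j$ apart. Those sites would be within distance $2uL_j+2L\le4uL_j$, contrary to (H3).

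For each $c$ and $r$, form a list $\mathcal F_{c,r}$ as follows. For every session of $X$ and every pass $(a,b)$ in it, add $S_{a,b+c}$ to the list if a session on side $c$ is attended in round $r$ of that pass. Then $\nu(X_{c,r,e})$ is at most the number of entries of $\mathcal F_{c,r}$ that contain $e$.

Write $\|\mathcal F\|$ for the total size of the entries of a list. Only attended sessions of $X$ contribute, and each round contributes to at most one side. Hence, for every $r$,
$$\sum_c\|\mathcal F_{c,r}\|\le\nu(X)\sum_{a,b}s_a=\nu(X)\,qu.\tag{5}$$

Let $X'$ be a uniformly random child of $X$. Inequality (5) has two consequences.

1. $\mathbb E\,\nu(X')\le\nu(X)$.
2. If $\nu(X)\le M$, then $\Pr[\nu(X')=0]\ge\delta/2$. Indeed, for each $r$, at least half of the sides have $\|\mathcal F_{c,r}\|\le2Mu$. By Lemma 2(iii), each such list leaves at least $\delta u$ elements uncovered.

Start at a cell $X_k$ of level $k$, and descend through uniformly random children to a site $X_0$. By the first consequence, $\nu(X_k),\dots,\nu(X_0)$ is a nonnegative supermartingale, and it starts at a value at most 1. By the maximal inequality, it exceeds $M$ with probability at most $1/M$. By the second consequence, it stays in $[1,M]$ throughout with probability at most $(1-\delta/2)^k\le1/M$.

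If $X_0$ is attended, then all terms are at least 1, so one of these two events occurs. Thus at most $2P/M$ sites are attended. By (4), this is at most $\xi n/L$. □

### A.4 Proof of Theorem 1

Choose $\xi\le\min\{1/10,\ \varepsilon/(21\lambda)\}$ with $1/\xi$ an integer. Put
$$\rho=\xi\tau/\lambda,\qquad\ell=\tau/\xi,\qquad L=\ell+10\tau=(1+10\xi)\ell .$$
Take a $\rho$-net $Z$. For $\kappa$ large, Lemma 1 applies and gives $|Z|\ell=O(n\tau^{1-d})\le\xi n$.

Assign each district to a center within distance $\rho$ of one of its vertices. To *serve* the district from this center, go to that vertex, follow an Euler tour of the district, and return. The two connecting trips take at most $2\xi\tau$. This is at most $\xi$ times the number of arcs of the district.

At each center, pack the districts into *bundles*, closing a bundle as soon as it has at least $\ell$ arcs. A bundle then has at most $\ell+6\tau=(1+6\xi)\ell$ arcs. At most $|Z|\ell\le\xi n$ arcs remain unbundled. Give each bundle one site, placed at its center. Thus $P\le m/\ell$.

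A bundle lies within distance $\rho+3\tau\le L$ of its site. So for $r\ge L$, the bundles with sites in $B(x,r)$ lie in $B(x,2r)$, which spans at most $C^2(2r)^d$ arcs. Since $L\le2\ell$, condition (2) holds with $C_1=2^{d+1}C^2$. For $\kappa$ large, $L$ lies in the range required by Theorem 2.

Apply that theorem. Give the arcs of a bundle time 1 in every phase that is contained in a session of its site. All other travel times are $\lambda$. This traffic has resolution $\tau$ and at most $H=2H_0+1$ intervals per arc.

Suppose that $\varphi$ is satisfiable, and follow the walk in (a). In each chosen session, wait for time $\tau$ and then serve the districts of the bundle. If its arcs are fast, this takes at most
$$(1+\xi)(1+6\xi)\ell\le(1+8\xi)\ell=L-2\tau .$$
Every departure is thus at least $\tau$ from both ends of the session, so the arcs are indeed fast. This walk ends by time $(1+10\xi)m+\xi n$.

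The missed bundles and the unbundled districts have at most $2\xi n$ arcs in total. Go around the net tree and serve these districts from their centers. This takes at most $6\lambda\rho|Z|+2\xi n(\lambda+\xi)\le10\lambda\xi n$. The whole duration is at most $(1+21\lambda\xi)m\le(1+\varepsilon)m$.

Suppose that $\varphi$ is unsatisfiable. A tour that enters an arc while it is fast attends the site of its bundle. A bundle has at most $L$ arcs. By (b), at most $\xi n$ arcs are therefore ever traversed in time 1. The driving time is at least $\lambda(m-\xi n)\ge(\lambda-\varepsilon)m$. □

## Appendix B: Beating the Static Bound under Slow Traffic

We prove Theorem 6. The postman follows an Euler tour of most of the network, and leaves it for excursions to regions that are currently fast. A sparse skeleton keeps the main tour connected.

We use the polynomial 4-approximation for rooted orienteering [17]. Given a finite metric, a root and a length budget, it finds a walk from the root, within the budget, that visits at least a quarter of the largest possible number of points.

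### B.1 Tiles and Excursions

Put $\mu=1-1/\lambda$, $\sigma=\mu/1024$ and $\theta=\sigma\mu/10$. Choose an integer $\rho\ge2$ with $3C2^d\rho^{1-d}\le\theta/2$. Let
$$K_0=\lceil C^2\rho^d\rceil,\quad z_0=\lceil256/\mu\rceil,\quad K=\lceil16\lambda K_0z_0\rceil,\quad z=z_0\Delta,\quad J=\Big\lfloor\frac{\theta m}{K\Delta}\Big\rfloor .$$

We may assume that $\Delta\ge\rho$ and $m\ge2K\Delta/\theta$. Otherwise, since $m\ge\Delta^d/C$ and $d>1$, the network has bounded size. We then try all orders of the arcs, using earliest arrival connections.

Split the phases into *periods* with integer lengths in $[K\Delta,2K\Delta]$. We use only the periods that begin before time $(1+\theta)m$. They all end by time $(1+2\theta)m$.

The *skeleton* is the net tree of a $\rho$-net. By Lemma 1 it has at most $\theta m/2$ edges. Grow a breadth-first forest whose roots are all the skeleton vertices. Its depth is at most $\rho$. Assign each edge outside the skeleton to the root of one of its ends. The edges assigned to one root form a *tile*. A tile is connected, meets the skeleton, and has at most $K_0$ edges.

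An edge is *blocked* if it lies in the skeleton or in a tile that has already been selected. An unblocked edge is a *prize* for period $h$ if one of its arcs takes time at most $(1+\lambda)/2$ in that period.

**Procedure B.1.** Repeat the following $J$ times.

1. Give unblocked edges length 1 and blocked edges length $1/\sigma$. Insert a midpoint in every edge.
2. For each unused period, run the orienteering algorithm on the midpoints of its prizes, with budget $2z$ and with every possible root.
3. If no walk visits at least $z/16$ prizes, stop with failure. Otherwise take such a walk and mark its period as used.
4. Let $F$ be the set of edges whose midpoints the walk visits. Select all tiles that contain an unblocked edge of $F$. The union $Y$ of $F$ and these tiles is the *excursion* of the period.

The walk traverses at least half of each edge of $F$. So $|F|\le4z$, and at most $4\sigma z$ edges of $F$ were blocked. The set $Y$ is connected and has at most $4zK_0$ edges. Over the whole procedure, the selected tiles have at most $4zK_0J\le\theta m/4$ edges. Hence at most $2\theta m$ arcs are ever blocked.

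**Lemma 4.** If $\mathrm{OPT}\le(1+\theta)m$, the procedure does not fail.

*Proof.* Fix an iteration and an optimal tour. Call a traversal in this tour *bad* if it repeats an arc, takes more than $(1+\lambda)/2$, or is the first traversal of a blocked arc. There are at most $\theta m$, $2\theta m/(\lambda-1)$ and $2\theta m$ traversals of these three kinds. Their total is at most $5\theta m/\mu=\sigma m/2$.

Cut the beginning of the tour into $\lfloor m/z\rfloor$ segments of $z$ traversals each. At most $2m/(K\Delta)\le m/(8z)$ segments have departures in more than one period. At most $2JK\Delta/z\le m/(8z)$ segments lie within used periods. Since $m\ge4z$, at least $m/(2z)$ segments have all their departures in one unused period.

One of these segments has at most $\sigma z$ bad traversals. Every traversal of a blocked arc is bad, so the length of this segment in Step 1 is at most $2z$. It has at least $z/2$ traversals that are not bad. These use distinct arcs, and so they visit at least $z/4$ prizes. From the first of these prizes, the orienteering algorithm finds at least $z/16$. □

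### B.2 Proof of Theorem 6

If the procedure fails, output an Euler tour. By Lemma 4, its ratio is at most $\lambda/(1+\theta)$.

Otherwise, the skeleton and the unselected tiles form a connected graph that contains $v_0$. The postman follows an Euler tour of its arcs. When a used period begins, he finishes his current arc and travels to the excursion $Y$ of that period. He follows an Euler tour of the arcs of $Y$, and returns to the point where he left. This takes at most
$$\lambda+2\lambda\Delta+8\lambda zK_0\le K\Delta,$$
so it ends within the period. If the main tour ends early, he waits at $v_0$ for the remaining used periods. Every arc is served.

We compare the driving time with $\lambda m$. Each excursion saves at least $(\lambda-1)/2$ on each of at least $z/16$ prizes, all of which lie in its own newly selected tiles. It adds at most $8\sigma z$ traversals of previously blocked arcs and at most $2\Delta$ connecting traversals. Its net saving is therefore at least
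$$\frac{(\lambda-1)z}{32}-8\lambda\sigma z-2\lambda\Delta\ \ge\ (\lambda-1)z\Big(\frac1{32}-\frac1{128}-\frac1{128}\Big)=\frac{(\lambda-1)z}{64}.$$

We have $J\ge\theta m/(2K\Delta)$. If the postman never waits, the duration is thus at most
$$\Big(\lambda-\frac{\theta(\lambda-1)z_0}{128K}\Big)m .$$
If he waits, he finishes by the end of the last used period, and hence by time $(1+2\theta)m$. Here $1+2\theta<\lambda$. Since $\mathrm{OPT}\ge m$, the ratio in every case is at most $\lambda-c$, for a constant $c>0$ that depends only on $d$, $C$ and $\lambda$. □
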